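\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cZ}{\mathcal Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Blind Scale-Equivariant Imaging: Identifying the Image Set and the Filter from Aliased Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scale-invariance makes it possible to learn an image model from blurry images alone. The existing guarantee, due to Scanvic, Davies, Abry and Tachella, assumes that the filter is known and that there is no aliasing, and it recovers a low-pass version of the image set. We remove both assumptions. Without aliasing, we show that their conclusion holds for an unknown filter: up to closure for every scale-invariant set, and exactly for finite-dimensional or nonnegative ones. With aliasing, the conclusion is false in general, even for a known Gaussian filter. Under a uniform condition on spectral tails, however, an explicit formula that does not involve the filter recovers the closure of the full-resolution image set. Our main theorem then determines the entire ambiguity in the filter for closed sets of Schwartz images. For nonnegative images, every exponentially decaying filter is identified up to a shift, including its response above the Nyquist frequency. Invariance under one scale factor suffices, and the measurements may carry Gaussian noise of unknown level.
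\end{abstract}

\section{Introduction}

A digital camera blurs a continuous image $z$ with a filter $h$ and samples the result on a grid. With the pixel as the unit of length, it records
\begin{equation}\label{eq:model}
 y=A_hz+\varepsilon,\qquad A_hz=\big((h*z)(k)\big)_{k\in\Z^2},
\end{equation}
where $\varepsilon$ is noise. Self-supervised methods try to invert this process without seeing any clean image. The first theoretical question they raise is that of model identification: do the measurements determine the set $\cZ$ of latent images?

Scanvic, Davies, Abry and Tachella~\cite[Theorem~2]{sei} gave a positive answer based on scale-invariance. They proved that if $\cZ$ is a scale-invariant set of Schwartz images and $h$ is a \emph{known} Schwartz filter with $\hat h(0)\neq0$, then the set $h*\cZ$ of \emph{continuous} blurry images determines $\varphi*\cZ$ for every bandlimited Schwartz filter $\varphi$.

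Two things separate this result from model~\eqref{eq:model}. First, the filter is seldom known, whereas the formula in~\cite{sei} divides by $\hat h$. The blind problem is left open in the conclusion of that work. Second, samples can replace $h*z$ only in the absence of aliasing, and Gaussian, box and bicubic filters all alias. In this work we handle both difficulties together. Our contributions are as follows:
\begin{enumerate}
\item We show that the theorem of~\cite{sei} does not need the filter. It holds blindly up to closure, and exactly for finite-dimensional sets and for nonnegative images (Theorem~\ref{thm:blind}).
\item We show that it fails under aliasing (Theorem~\ref{thm:fail}), and that a condition on spectral tails restores it. The filter may be unknown, the measurements may carry bounded errors, and the set is recovered at full resolution (Theorem~\ref{thm:set}).
\item For closed sets of Schwartz images satisfying this condition, we characterize exactly when two pairs $(\cZ,h)$ give the same samples. For nonnegative images the only ambiguity is a shift of $h$ (Theorem~\ref{thm:main}).
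\end{enumerate}

\section{Related work}

\paragraph{Equivariant imaging}
Learning from incomplete measurements through invariance was proposed in~\cite{ei}. Identification theorems for compact groups and generic finite-dimensional operators appear in~\cite{sensing}, and a splitting loss matching the supervised estimator under a rank condition appears in~\cite{split}. The recent monograph~\cite{survey} surveys the field. These guarantees take the operator as known. Equivariance has also been used to design algorithms for blind problems such as dehazing~\cite{dehaze}. We take from~\cite{sei} the continuous framework and the idea of enlarging an image to bring its details into the passband.

\paragraph{Blind super-resolution}
Michaeli and Irani~\cite{michaeli} showed how to estimate a downscaling kernel from the recurrence of patches across scales. The idea that scale-invariance reveals the blur also underlies the distribution matching methods~\cite{kernelgan,meanti,ryckeboer}. The identifiability result of Meanti \emph{et al.}~\cite[Proposition~3.1]{meanti} assumes that the clean distribution is known, and determines a finite-dimensional operator up to an orthogonal factor. Other uniqueness results for blind deconvolution use known subspace or sparsity constraints~\cite{li}. We know of no earlier theorem that identifies both an unknown scale-invariant image set and an unknown filter.

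\paragraph{Calibration from several scales}
Delbracio, Almansa, Morel and Mus\'e~\cite{delbracio} recover a subpixel point-spread function from two photographs of the same scene at different distances. Shocher~\cite{shocher} develops the corresponding family of cross-scale kernels for alias-free cameras. These kernels are ratios of a transfer function at two scales, and such ratios also appear in our proof of Theorem~\ref{thm:blind}(b). Our data, however, are an unlabelled set: we are never told which measurements show the same scene.

\paragraph{Invariant sets}
Nagumo's theorem deduces the invariance of a closed set under a flow from a tangency condition, by means of an Euler scheme~\cite{aubin}. We borrow that scheme. Here the generator is an unbounded operator whose flow may be ill-posed, and tangency is only available at some points of the set.

\section{Learning with an unknown filter}
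\label{sec:blind}

Images are functions $z:\R^2\to\mathbb C^d$, and filters are scalar functions acting on each channel. An image is nonnegative if all its channels are. We write $\cS$ for the Schwartz space, and $\norm{\cdot}$ for the norms of $L^2$ and $\ell^2(\Z^2)$. Closures refer to these norms, and all image sets are nonempty.

The Fourier transform is $\hat z(\xi)=\int z(u)e^{-2\pi i\xi\cdot u}\,du$. We let $m(D)z$ be the image with spectrum $m\hat z$, and $\Pi_R$ the projection onto the frequencies $|\xi|<R$. Shifts and scalings are $\tau_vz=z(\cdot-v)$ and $\Sigma_sz=z(\cdot/s)$, so that
\begin{equation}
 \widehat{\Sigma_sz}(\xi)=s^2\hat z(s\xi),\qquad \norm{\Sigma_sz}=s\norm z .
\end{equation}
A set $\cZ$ is \emph{scale-invariant} if $\Sigma_s\cZ=\cZ$ for all $s>0$. Since $(\cZ,h)$ and $(c\cZ,h/c)$ give the same data, we normalize the condition $\hat h(0)\ne0$ to $\hat h(0)=1$.

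\begin{definition}[Limit of sets]
We write $\lim_s\mathcal E_s=\mathcal E$ if $\operatorname{dist}(x,\mathcal E_s)\to0$ for every $x\in\mathcal E$, and $\liminf_s\operatorname{dist}(x,\mathcal E_s)>0$ for every $x\notin\mathcal E$.
\end{definition}

We begin in the setting of~\cite{sei}, where there is no sampling.

\begin{theorem}\label{thm:blind}
Let $h_1,h_2,\varphi$ be Schwartz filters with $\hat h_1(0)=\hat h_2(0)=1$ and $\varphi$ bandlimited. Let $\cZ_1,\cZ_2\subseteq\cS$ be scale-invariant with $h_1*\cZ_1=h_2*\cZ_2=:\cY$, and put $\cX_\ell=\varphi*\cZ_\ell$. Then
\begin{equation}\label{eq:blind}
 \overline{\cX_1}=\overline{\cX_2}=\lim_{s\to\infty}\varphi*\Sigma_{1/s}\cY .
\end{equation}
Moreover, $\cX_1=\cX_2$ in each of the following cases:
\begin{itemize}
\item[(a)] $h_1=h_2$;
\item[(b)] $\cZ_1$ has finite Hausdorff dimension in $L^2$;
\item[(c)] both sets consist of nonnegative images, not all zero. In this case also $h_1=\tau_vh_2$ for some $v\in\R^2$.
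\end{itemize}
\end{theorem}

Case (a) is the uniqueness statement of~\cite[Theorem~2]{sei}. Case (b) shows that low dimension, which is already assumed in~\cite{sei} for image recovery, can replace all knowledge of the filter. For arbitrary sets the closures in~\eqref{eq:blind} are necessary (Example~\ref{ex:closure}). All proofs are in the appendix.

\section{Learning from aliased images}
\label{sec:alias}

We now turn to the operator $A_h$ of~\eqref{eq:model}.

\begin{definition}[Admissible and localized filters]
A filter $h\in L^2$ is \emph{admissible} if $\hat h$ is $C^\infty$ near $0$, $\hat h(0)=1$, and
\begin{equation}\label{eq:beta}
 \beta_h^2:=\operatorname*{ess\,sup}_\xi\sum_{k\in\Z^2}|\hat h(\xi+k)|^2<\infty .
\end{equation}
It is \emph{localized} if $\hat h(0)=1$ and $|h(u)|\le Ce^{-c|u|}$ for some $C,c>0$.
\end{definition}

Gaussian, box and bicubic filters of any width are localized. Localized filters and normalized Schwartz filters are admissible, because the Fourier coefficients of the sum in~\eqref{eq:beta} are samples of the autocorrelation of $h$, and these are summable. For admissible $h$ we fix a constant $L_h$ with $|\hat h(\xi)-1|\le L_h|\xi|$ almost everywhere.

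Let $Q=[-\frac12,\frac12)^2$, and for $y\in\ell^2$ let $\hat y(\xi)=\sum_ky_ke^{-2\pi ik\cdot\xi}$. Periodizing the integrable function $\hat h\hat z$ gives
\begin{equation}\label{eq:alias}
 \widehat{A_hz}(\xi)=\sum_{k\in\Z^2}\hat h(\xi+k)\hat z(\xi+k),
\end{equation}
so $\norm{A_hz}\le\beta_h\norm z$ by the Cauchy--Schwarz inequality. The terms $k\ne0$ allow fine textures to imitate coarse ones, and scale-invariance alone does not prevent this.

\begin{theorem}\label{thm:fail}
Let $h$ be localized and let $\varphi$ be a Schwartz filter with $\hat\varphi(0)\neq0$. There are scale- and shift-invariant sets $\cZ_1,\cZ_2\subseteq\cS$ such that
\begin{equation}
 \overline{A_h\cZ_1}=\overline{A_h\cZ_2},\qquad
 \overline{\varphi*\cZ_1}\ne\overline{\varphi*\cZ_2}.
\end{equation}
If $h$ is Gaussian, then even $A_h\cZ_1=A_h\cZ_2$.
\end{theorem}

Some further assumption on $\cZ$ is thus unavoidable. We use the following one, and we weaken the invariance at the same time.

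\begin{definition}[Tight and $a$-invariant sets]
A set $\cZ\subseteq L^2$ is \emph{tight} if
\begin{equation}
 \omega(R):=\sup_{z\in\cZ}\frac{\norm{z-\Pi_Rz}}{1+\norm z}\to0
 \quad\text{as }R\to\infty .
\end{equation}
For a fixed $a>1$, it is \emph{$a$-invariant} if $\Sigma_a\cZ=\cZ$. For such sets, scale factors $s$ range over the integer powers of $a$.
\end{definition}

Tightness bounds neither the bandwidth nor the dimension. It holds whenever the scale-invariant quantity $\norm{\nabla z}$ is bounded on $\cZ$, since $\norm{z-\Pi_Rz}\le\norm{\nabla z}/(2\pi R)$. It also allows sharp edges: the images $\tau_v\Sigma_r\psi$ form a tight set for any $\psi\in L^2$, as one sees by treating $r\le R^{-1/2}$ and $r>R^{-1/2}$ separately.

Let $B_sy$ be the sinc interpolation of $y$ on the grid $s^{-1}\Z^2$. Its spectrum is $s^{-2}\hat y(\xi/s)$ on $sQ$ and zero elsewhere, so $\norm{B_sy}=\norm y/s$.

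\begin{theorem}\label{thm:set}
Let $h$ be admissible and let $\cZ\subseteq L^2$ be tight and $a$-invariant. If $\cY\subseteq\ell^2$ is at Hausdorff distance less than some $\delta<\infty$ from $A_h\cZ$, then
\begin{equation}\label{eq:set}
 \overline{\cZ}=\lim_{s\to\infty}B_s\cY .
\end{equation}
More precisely, for every $z\in\cZ$ there is a $w\in B_s\cY$, and for every $w\in B_s\cY$ there is a $z\in\cZ$, such that
\begin{equation}\label{eq:rate}
 \norm{w-z}\le\epsilon_h(s)(1+\norm z)+\delta/s,
\end{equation}
where
\begin{equation}
 \epsilon_h(s)=\inf_{0<R\le s/2}\Big\{\frac{L_hR}{s}+(1+\beta_h)\omega(R)\Big\}\to0 .
\end{equation}
\end{theorem}

Formula~\eqref{eq:set} involves neither $h$ nor a target bandwidth. To reconstruct an image from a given measurement, however, one also needs $h$. This is the harder part of the problem.

\begin{definition}[Regular sets, phase symmetries]
A set $\cZ\subseteq\cS$ is \emph{regular} if it is tight, $a$-invariant, closed in $L^2$, and different from $\{0\}$. A \emph{phase symmetry} of $\cZ$ is a measurable function $m$ with $|m|=1$ and $m(D)\cZ=\cZ$.
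\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\cZ_1,\cZ_2$ be regular and let $h_1,h_2$ be localized. The following are equivalent:
\begin{itemize}
\item[(i)] $\overline{A_{h_1}\cZ_1}=\overline{A_{h_2}\cZ_2}$;
\item[(ii)] $\cZ_1=\cZ_2$, and $\hat h_1=m\hat h_2$ for a phase symmetry $m$ of this set;
\item[(iii)] $h_1*\cZ_1=h_2*\cZ_2$.
\end{itemize}
In particular, (i) implies $|\hat h_1|=|\hat h_2|$ on all of $\R^2$. If the images in $\cZ_1$ are nonnegative, then (i) implies $h_1=\tau_vh_2$ for some $v\in\R^2$.
\end{theorem}

The equivalence of (i) and (iii) says that sampling loses no information about the set of blurry images. This holds however narrow the filter is compared with a pixel.

The idea of the proof is the following. Suppose that $\log(\hat h_1/\hat h_2)$ starts with a homogeneous polynomial $P$ of degree $j$. Enlarge an image by a factor $s$, measure it with $h_1$, explain the result with $h_2$, and shrink the explanation back. This maps $\cZ$ to itself and moves $z$ by about $s^{-j}P(D)z$. Repeating the operation $ts^j$ times shows that $e^{tP(D)}z\in\cZ$. The accumulated aliasing error is controlled only where $\cZ$ is locally bounded in a Sobolev norm, and a category argument extends the conclusion to all of $\cZ$. Tightness then forces $P$ to be imaginary, and nonnegativity forces it to be linear.

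Since (i) only involves closures, random noise can be removed by a deconvolution argument, as in~\cite{multi}.

\begin{corollary}\label{cor:noise}
In~\eqref{eq:model}, let $z$ be a random element of $L^2$ whose law has as its support a regular set $\cZ$ of nonnegative images. Let $h$ be localized with $\int u\,h(u)\,du=0$, and let $\varepsilon$ be independent of $z$ with i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. Among all such models, the law of $y$ determines $\sigma$, $h$ and $\cZ$.
\end{corollary}

Only the support of the law of $z$ has to be invariant. The noisy measurements thus determine the set of pairs $\{(z,A_hz):z\in\cZ\}$ that supervised learning would use. In particular, they determine the exact reconstruction function whenever one exists.

\section{Examples}
\label{sec:examples}

The first example gives a large class of regular sets. The others, with $d=1$, show why the theorems take the form they do.

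\begin{example}[Scenes made of objects]\label{ex:objects}
Let $\mathcal K\ne\{0\}$ be a compact subset of $\cS$ containing $0$, possibly of infinite dimension, and let $n\ge1$. Then
\begin{equation*}
 \cZ=\Big\{\sum_{i=1}^n\tau_{v_i}\Sigma_{r_i}\psi_i:\ \psi_i\in\mathcal K,\ v_i\in\R^2,\ r_i>0\Big\}
\end{equation*}
is regular. The objects may overlap and have unrelated sizes, and the learner knows neither $\mathcal K$ nor $n$.
\end{example}

\begin{example}[Closures are needed in Theorem~\ref{thm:blind}]\label{ex:closure}
Let $V$ be the real span of the functions $e^{-t|\xi|^2}$, $t>0$. For $\ell=1,2$, let $\cZ_\ell$ consist of the images with spectra
\begin{equation*}
 r^2\exp\big(-r^2|\xi|^2-\ell+q(\xi)\big),\qquad r>0,\ q\in V .
\end{equation*}
If $\hat h_1=\exp(e^{-|\xi|^2}-1)\hat h_2$, then $h_1*\cZ_1=h_2*\cZ_2$. Yet $\cX_1$ and $\cX_2$ are disjoint for every $\varphi\ne0$.
\end{example}

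\begin{example}[A phase symmetry that is not a shift]\label{ex:phase}
The image $0$ and the images with spectra $r^2e^{-(r^2+i\theta)|\xi|^2}$, $r>0$, $\theta\in\R$, form a regular set. It gives the same measurements under the localized filters with transfer functions $e^{-|\xi|^2}$ and $e^{-(1+i)|\xi|^2}$. So the last claim of Theorem~\ref{thm:main} fails without nonnegativity.
\end{example}

\begin{example}[Closedness is needed in Theorem~\ref{thm:main}]\label{ex:ellipsoid}
The set $\cZ=\{z\in\cS:\int|\xi|^2|\hat z|^2\le1\}$ is tight and scale-invariant. There are localized filters with $\overline{A_{h_1}\cZ}=\overline{A_{h_2}\cZ}$ and $|\hat h_1|\ne|\hat h_2|$.
\end{example}

\section{Conclusion}

Scale-invariance identifies an image model without any calibration of the camera. For regular sets of nonnegative images it also calibrates the camera, from aliased and noisy samples alone.

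These are uniqueness results on an infinite grid. Theorem~\ref{thm:set} comes with an error bound, but we prove no rate for estimating the filter, whose identification uses analytic continuation. Tightness excludes sets that are invariant under unbounded changes of brightness. Extending Theorem~\ref{thm:main} to such sets, or to suitable classes of images with sharp edges, remains open.

\appendix[Proofs]

\subsection{Preliminaries}

Besides Baire's theorem, we use two classical results.

\emph{L\'evy's continuity theorem}~\cite{kallenberg}. If the Fourier transforms of a sequence of probability measures converge near $0$ to a function continuous at $0$, then a subsequence converges weakly to a probability measure. We combine it with the standard fact that a probability measure whose Fourier transform has modulus one near $0$ is a point mass.

\emph{Lindel\"of's summation theorem}~\cite[Chs.~IV and VIII]{hardy}. If $G(\lambda)=\sum_{j\ge1}c_j\lambda^j$ converges near $0$ and continues analytically along $[0,1]$, then $\sum_{j\ge1}j^{-\alpha j}c_j$ converges for every $\alpha>0$ and tends to $G(1)$ as $\alpha\downarrow0$.

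We also use the following observation about limits of sets.

\begin{lemma}\label{lem:limit}
Let $\epsilon_s\to0$. Suppose that every $x\in\mathcal E$ has a partner $w\in\mathcal E_s$, and every $w\in\mathcal E_s$ has a partner $x\in\mathcal E$, with $\norm{w-x}\le\epsilon_s(1+\norm x)$. Then $\lim_s\mathcal E_s=\overline{\mathcal E}$.
\end{lemma}

\begin{proof}
We have $\operatorname{dist}(x,\mathcal E_s)\to0$ for $x\in\mathcal E$, hence for $x\in\overline{\mathcal E}$. When $\epsilon_s\le\frac12$, partners satisfy $1+\norm x\le2(1+\norm w)$. Thus $\operatorname{dist}(w,\mathcal E)\le2\epsilon_s(1+\norm w)$ for $w\in\mathcal E_s$, and any limit of points $w_n\in\mathcal E_{s_n}$ with $s_n\to\infty$ lies in $\overline{\mathcal E}$.
\end{proof}

Given two admissible filters $h_1,h_2$, we fix $\eta\in(0,\frac12]$ such that, on a neighbourhood of $\{|\xi|\le\eta\}$, both $\hat h_\ell$ are smooth and $|\hat h_\ell-1|\le\frac12$. There we define, with principal logarithms,
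\begin{equation}
 f=\log\hat h_1-\log\hat h_2 .
\end{equation}
This function is smooth and $f(0)=0$.

\subsection{Proof of Theorem~\ref{thm:blind}}

Let $\hat\varphi$ vanish for $|\xi|\ge\xi_\varphi>0$. Since $\Sigma_{1/s}(h*\Sigma_sz)=\hat h(D/s)z$, scale-invariance gives
\begin{equation}\label{eq:zoom}
 \varphi*\Sigma_{1/s}\cY=\hat h_\ell(D/s)\cX_\ell,\qquad \ell=1,2 .
\end{equation}
For $x\in\cX_\ell$ we have $\norm{\hat h_\ell(D/s)x-x}\le L_{h_\ell}\xi_\varphi\norm x/s$, so Lemma~\ref{lem:limit} proves~\eqref{eq:blind}. Taking $s=1/t$ in~\eqref{eq:zoom} and dividing by $\hat h_2(t\xi)$, we also get
\begin{equation}\label{eq:ratio}
 \cX_2=e^{f(tD)}\cX_1,\qquad 0<t<t_0:=\eta/\xi_\varphi .
\end{equation}

(a) Here $f=0$, and~\eqref{eq:ratio} is the claim.

(b) Fix a nonzero $x\in\cX_1$, and let $\Omega$ be the open set where $\hat x\ne0$. The curve $\gamma(t)=f(t\,\cdot)|_\Omega$, $0\le t<t_0$, is $C^1$ in the real Banach space of bounded continuous complex functions on $\Omega$, and $\gamma(0)=0$. Let $\Gamma$ be the additive group generated by the differences $\gamma(t)-\gamma(t')$ with $t,t'\in(0,t_0)$. By~\eqref{eq:ratio}, the operators $e^{f(tD)-f(t'D)}$ preserve $\cX_1$. Hence $e^g\hat x$ is the spectrum of an element of $\cX_1$ for every $g\in\Gamma$.

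Suppose that $\gamma'(t_1),\dots,\gamma'(t_N)$ are linearly independent over $\R$, with $t_i\in(0,t_0)$. For small $\theta\in\R^N$ put
\begin{equation*}
 \Psi(\theta)=\sum_{i=1}^N\big(\gamma(t_i+\theta_i)-\gamma(t_i)\big)\in\Gamma .
\end{equation*}
The map $\theta\mapsto e^{\Psi(\theta)}\hat x$ is $C^1$ into $L^2$. Its derivative at $0$ is injective, because $\hat x$ does not vanish on $\Omega$. It is therefore bi-Lipschitz near $0$, and $N\le\dim_H\cX_1\le\dim_H\cZ_1<\infty$.

Choose $N$ maximal, and let $V$ be the span of the $\gamma'(t_i)$. It contains every $\gamma'(t)$, hence every $\gamma(t)=\int_0^t\gamma'$. By the inverse function theorem, the image of $\Psi$ contains a neighbourhood of $0$ in $V$, so $\Gamma=V$. In particular $-\gamma(t)\in\Gamma$, that is, $e^{-f(tD)}x\in\cX_1$. Now~\eqref{eq:ratio} gives $x\in\cX_2$, which is also clear if $x=0$. Thus $\cX_1\subseteq\cX_2$. By~\eqref{eq:ratio}, $\cX_2$ has finite Hausdorff dimension too, and the same argument gives the reverse inclusion.

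(c) A nonzero nonnegative image has a nonzero blurred version, so both sets contain nonzero images. Take $z\in\cZ_1$ with a nonzero channel $p$. For $t>0$, choose $z_t\in\cZ_2$ with $h_2*z_t=h_1*\Sigma_tz$. Evaluating spectra at $0$ shows that the same channel of $z_t$ has integral $t^2\hat p(0)$. Dividing it by this number gives a probability density $p_t$ with
\begin{equation*}
 \hat h_2(\xi)\hat p_t(\xi)=\hat h_1(\xi)\,\hat p(t\xi)/\hat p(0)\to\hat h_1(\xi)
 \quad\text{as }t\to0 .
\end{equation*}
By L\'evy's theorem, $\hat h_1=\hat\nu\hat h_2$ for a probability measure $\nu$. Thus $|\hat h_1|\le|\hat h_2|$, and by symmetry equality holds. So $|\hat\nu|=1$ near $0$, $\nu$ is a point mass, and $h_1=\tau_vh_2$.

Now~\eqref{eq:ratio} reads $\cX_2=\tau_{tv}\cX_1$. For small $t$ this gives $\tau_{2tv}\cX_1=\tau_{tv}\cX_1$, hence $\cX_1=\tau_{tv}\cX_1=\cX_2$. \qed

\subsection{Proof of Theorem~\ref{thm:fail}}

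Let $\Lambda$ be the open cone $\{|\xi_1|>|\xi_2|\}$. Let $\cZ_1=\cS$, and let $\cZ_2$ be the subspace of Schwartz images whose spectra vanish outside $\Lambda$. Both are scale- and shift-invariant. All elements of $\overline{\varphi*\cZ_2}$ have spectra vanishing almost everywhere outside $\Lambda$, while $\varphi*z$ does not if $\hat z(0)\ne0$. So $\overline{\varphi*\cZ_1}\ne\overline{\varphi*\cZ_2}$.

Suppose that $y\in\ell^2$ is orthogonal to $A_h\cZ_2$. By~\eqref{eq:alias}, $\int_{\R^2}\hat h\,\hat z\cdot\overline{\hat y}=0$ for all $\hat z\in C_c^\infty(\Lambda)$. The function $\hat h$ is real-analytic and not identically zero, so $\hat y=0$ almost everywhere on $\Lambda$. Since $\hat y$ is periodic and $\Lambda$ contains a translate of $Q$, we get $y=0$. Hence $\overline{A_h\cZ_2}=\ell^2=\overline{A_h\cZ_1}$.

If $h$ is Gaussian, choose $\chi\in C_c^\infty(\Lambda)$ with $\sum_k\chi(\cdot+k)=1$. For $y\in A_h\cS$ the function $\hat y$ is smooth. So $\chi\hat y/\hat h$ is the spectrum of some $z\in\cZ_2$, and $A_hz=y$ by~\eqref{eq:alias}. \qed

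\subsection{Proof of Theorem~\ref{thm:set}}

Put $M_{h,s}=B_sA_h\Sigma_s$, an operator of norm at most $\beta_h$. By~\eqref{eq:alias}, the spectrum of $M_{h,s}z$ is $\sum_k\hat h(\xi/s+k)\hat z(\xi+sk)$ on $sQ$ and zero elsewhere. If $\hat z$ vanishes outside $sQ$, only the term $k=0$ remains. Therefore
\begin{equation}\label{eq:low}
 M_{h,s}\Pi_R=\hat h(D/s)\Pi_R,\qquad R\le s/2 .
\end{equation}
Splitting $z$ into $\Pi_Rz$ and $z-\Pi_Rz$, we find
\begin{equation*}
 \norm{M_{h,s}z-z}\le\frac{L_hR}{s}\norm z+(1+\beta_h)\norm{z-\Pi_Rz},
\end{equation*}
and so
\begin{equation}\label{eq:consistent}
 \norm{M_{h,s}z-z}\le\epsilon_h(s)(1+\norm z),\qquad z\in\cZ .
\end{equation}
The choice $R=\sqrt s$ shows that $\epsilon_h(s)\to0$. By invariance, $M_{h,s}\cZ=B_sA_h\cZ$, and this set is at Hausdorff distance less than $\delta/s$ from $B_s\cY$. This proves~\eqref{eq:rate}, and Lemma~\ref{lem:limit} gives~\eqref{eq:set}. \qed

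\subsection{From two filters to a flow}

Throughout this subsection, $\cZ$ is regular and $h_1,h_2$ are admissible, with
\begin{equation}\label{eq:standing}
 \overline{A_{h_1}\cZ}=\overline{A_{h_2}\cZ},\qquad f(\xi)=P(\xi)+O(|\xi|^{j+1}).
\end{equation}
Here $P$ is a homogeneous complex polynomial of degree $j\ge1$, possibly zero. We write $\norm w_{H^r}^2=\int(1+|\xi|^2)^r|\hat w|^2$.

The operators $\Phi_t=e^{tP(D)}$ need not act on $L^2$. We therefore identify an image with its spectrum and work in the space $E$ of all locally square-integrable spectra. With the seminorms $\norm{\Pi_Rw}$, this is a Fr\'echet space. On $E$ the $\Phi_t$ form a group, and $(t,w)\mapsto\Phi_tw$ is jointly continuous. Fix $R_0$ with $\omega(R_0)\le\frac12$.

\begin{lemma}\label{lem:closed}
For every $z\in\cZ$ and every power $s$ of $a$,
\begin{equation}\label{eq:norm}
 \norm z\le s+2\norm{\Pi_{R_0/s}z}.
\end{equation}
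The set $\cZ$ is closed in $E$, and the topologies of $E$ and $L^2$ agree on it.
\end{lemma}

\begin{proof}
For $w\in\cZ$ we have $\norm w\le\norm{\Pi_{R_0}w}+\frac12(1+\norm w)$, so $\norm w\le1+2\norm{\Pi_{R_0}w}$. Taking $w=\Sigma_{1/s}z$ and multiplying by $s$ gives~\eqref{eq:norm}.

Let $w_n\in\cZ$ converge in $E$. By~\eqref{eq:norm}, $\norm{w_n}\le C$ for some $C$. For every $R$,
\begin{equation*}
 \norm{w_n-w_{n'}}\le\norm{\Pi_R(w_n-w_{n'})}+2(1+C)\omega(R).
\end{equation*}
So the sequence is Cauchy in $L^2$, and its limit belongs to $\cZ$.
\end{proof}

\begin{lemma}[Local invariance]\label{lem:local}
If $z\in\cZ$ has a neighbourhood in $\cZ$ that is bounded in $H^{j+1}$, then $\Phi_tz\in\cZ$ for all sufficiently small $|t|$.
\end{lemma}

\begin{proof}
Choose $\rho>0$ such that $K=\{w\in\cZ:\norm{w-z}\le2\rho\}$ is bounded in $H^{j+1}$. Below, $s$ is a large power of $a$, and constants do not depend on $s$ or on $w\in K$.

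\emph{1) One step.} Write $M_\ell=M_{h_\ell,s}$. By~\eqref{eq:standing} and invariance, $M_1\cZ\subseteq\overline{M_2\cZ}$. For each $w\in\cZ$ we can thus choose $T_sw\in\cZ$ with
\begin{equation}\label{eq:match}
 \norm{M_2T_sw-M_1w}\le s^{-j-1}.
\end{equation}
Let $\epsilon=\max_\ell\epsilon_{h_\ell}(s)$. Applying~\eqref{eq:consistent} to $w$ and to $T_sw$ gives
\begin{equation*}
 \norm{T_sw-w}\le s^{-j-1}+\epsilon\big(2+2\norm w+\norm{T_sw-w}\big).
\end{equation*}
Since $\epsilon\to0$, for large $s$ we have
\begin{equation}\label{eq:crude}
 \norm{T_sw-w}\le\rho\qquad\text{for all }w\in K .
\end{equation}

\emph{2) A sharper estimate.} Suppose that $w$ and $T_sw$ both lie in $K$. Their components at frequencies $|\xi|\ge\eta s$ then have norm $O(s^{-j-1})$. We discard these components in~\eqref{eq:match}, apply~\eqref{eq:low} with $R=\eta s$, and divide by $\hat h_2(\xi/s)$, which has modulus at least $\frac12$. This yields
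\begin{equation}\label{eq:step}
 \norm{\Pi_{\eta s}T_sw-e^{f(D/s)}\Pi_{\eta s}w}\le Cs^{-j-1}.
\end{equation}
Since $|e^{f(\xi)}-1|\le C|\xi|^j$ for $|\xi|\le\eta$ and $K$ is bounded in $H^j$, it follows that, for some $C_1>0$,
\begin{equation}\label{eq:small}
 \norm{T_sw-w}\le C_1s^{-j}.
\end{equation}

\emph{3) Iteration.} Fix $0<t\le\rho/C_1$. Put $N=\lfloor ts^j\rfloor$, $w_0=z$ and $w_{n+1}=T_sw_n$. We claim that $\norm{w_n-z}\le nC_1s^{-j}\le\rho$ for $n\le N$. Indeed, if this holds for some $n<N$, then $w_{n+1}\in K$ by~\eqref{eq:crude}, so~\eqref{eq:small} applies and gives the claim for $n+1$. In particular, \eqref{eq:step} holds at every step.

Fix $R$, take $s\ge R/\eta$, and write $f_s=f(\cdot/s)$. On $|\xi|<R$ we have $N|f_s|\le CtR^j$ and
\begin{equation*}
 \hat w_N-e^{Nf_s}\hat z=\sum_{n=0}^{N-1}e^{(N-1-n)f_s}\big(\hat w_{n+1}-e^{f_s}\hat w_n\big).
\end{equation*}
By~\eqref{eq:step}, the right side has $L^2$ norm at most $Ce^{CtR^j}Ns^{-j-1}$ on this disc, which tends to $0$ as $s\to\infty$. Moreover, $Nf_s\to tP$ uniformly on the disc. As $R$ is arbitrary, $w_N\to\Phi_tz$ in $E$, and $\Phi_tz\in\cZ$ by Lemma~\ref{lem:closed}. Exchanging $h_1$ and $h_2$ replaces $P$ by $-P$ and covers negative $t$.
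\end{proof}

The hypothesis of Lemma~\ref{lem:local} can fail. In Example~\ref{ex:objects} it fails at every image with fewer than $n$ objects, since an added object of size $r\to0$ has $L^2$ norm of order $r$ and $H^2$ norm of order $1/r$. The next lemma shows that the flow cannot leave $\cZ$ through such points.

\begin{lemma}[Global invariance]\label{lem:global}
We have $\Phi_t\cZ=\cZ$ for all $t\in\R$.
\end{lemma}

\begin{proof}
Call $z\in\cZ$ an \emph{exit point} if $\Phi_{t_n}z\notin\cZ$ for some sequence $t_n\to0$. It suffices to show that there are none. Indeed, for $z\in\cZ$ the set $\{t:\Phi_tz\in\cZ\}$ is then open, and it is closed by Lemma~\ref{lem:closed}, so it equals $\R$.

Suppose that exit points exist, and let $F\subseteq\cZ$ be their closure in $E$. The $H^{2j+2}$ norm is lower semicontinuous on $E$, and it is finite on $F$ because $\cZ\subseteq\cS$. By Baire's theorem, there are an open set $U\subseteq E$ meeting $F$ and a constant $C$ such that
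\begin{equation}\label{eq:baire}
 \norm w_{H^{2j+2}}\le C,\qquad w\in F\cap U .
\end{equation}
Pick an exit point $z\in U$. By~\eqref{eq:norm}, after shrinking $U$ around $z$ and increasing $C$, we also have
\begin{equation}\label{eq:bounded}
 \norm w\le C,\qquad w\in\cZ\cap U .
\end{equation}

By joint continuity, there are $t_0>0$ and a neighbourhood $U'$ of $z$ with $\Phi_tU'\subseteq U$ for $|t|\le t_0$. As $z$ is an exit point, $\Phi_{t_1}z\notin\cZ$ for some $|t_1|\le t_0$. As $\cZ$ is closed, we may shrink $U'$ so that $\Phi_{t_1}U'$ does not meet $\cZ$.

Let $w\in\cZ\cap U'$, and put $b=\inf\{|t|:\Phi_tw\notin\cZ\}\le t_0$. Since $\cZ$ is closed, both $\Phi_bw$ and $\Phi_{-b}w$ lie in $\cZ\cap U$. By the definition of $b$, there is $t_*\in\{b,-b\}$ for which $\Phi_{t_*}w$ is an exit point. The Cauchy--Schwarz inequality, \eqref{eq:baire} and~\eqref{eq:bounded} now give
\begin{align*}
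 \norm w_{H^{j+1}}^2
 &=\int(1+|\xi|^2)^{j+1}\,|e^{t_*P}\hat w|\,|e^{-t_*P}\hat w|\\
 &\le\norm{\Phi_{t_*}w}_{H^{2j+2}}\norm{\Phi_{-t_*}w}\le C^2 .
\end{align*}
So $\cZ\cap U'$ is bounded in $H^{j+1}$. By Lemma~\ref{lem:local}, $z$ is not an exit point, a contradiction.
\end{proof}

\begin{lemma}\label{lem:phase}
The polynomial $P$ takes imaginary values on $\R^2$, and $e^{tP}$ is a phase symmetry of $\cZ$ for every $t\in\R$. If the images in $\cZ$ are nonnegative and $j\ge2$, then $P=0$.
\end{lemma}

\begin{proof}
Fix a nonzero $z\in\cZ$, and suppose that $\operatorname{Re}P\not\equiv0$. Its zero set is then null. Exchanging the filters if necessary, there is $\kappa>0$ such that $\operatorname{Re}P\ge\kappa$ on a set of positive measure where $\hat z\ne0$. Hence $\norm{\Phi_tz}\ge ce^{\kappa t}$ for $t\geq0$, with $c>0$.

Choose $s$ so large that $|P|\le\kappa/2$ on $|\xi|<R_0/s$. By Lemma~\ref{lem:global} we may apply~\eqref{eq:norm} to $\Phi_tz$, and we get
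\begin{equation*}
 ce^{\kappa t}\le s+2e^{\kappa t/2}\norm z,\qquad t\ge0 .
\end{equation*}
This is false for large $t$. So $\operatorname{Re}P=0$, and Lemma~\ref{lem:global} shows that $e^{tP}$ is a phase symmetry.

Now let the images be nonnegative, and let $p$ be a nonzero channel of $z$. Since $\Phi_1\Sigma_{1/s}z\in\cZ$, the function $e^{P(\xi)}\hat p(\xi/s)/\hat p(0)$ is the Fourier transform of a probability density. Letting $s\to\infty$, L\'evy's theorem shows that $e^P$ is the Fourier transform of a probability measure. It has modulus one, so the measure is a point mass and $P$ is linear. If $j\geq2$, this forces $P=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(i) are immediate. Assume (i). Theorem~\ref{thm:set}, applied with $\cY$ equal to the common closure, gives $\cZ_1=\cZ_2=:\cZ$.

\emph{1) Each Taylor term generates symmetries.} Both $\hat h_\ell$ extend holomorphically to a tube $|\operatorname{Im}\xi|<c$. So $f=\sum_{j\ge1}P_j$ near $0$, where $P_j$ is a homogeneous polynomial of degree $j$. We show by induction that $P_j$ is imaginary and that $e^{tP_j}$ is a phase symmetry of $\cZ$ for all real $t$.

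Suppose that this holds in degrees below $j$, and define a filter $g$ by
\begin{equation*}
 \hat g=e^{-(P_1+\dots+P_{j-1})}\hat h_1 .
\end{equation*}
Then $|\hat g|=|\hat h_1|$, the filter $g$ is admissible, and $A_g\cZ=A_{h_1}\cZ$. The pair $(g,h_2)$ therefore satisfies~\eqref{eq:standing} with $P=P_j$, and Lemma~\ref{lem:phase} completes the induction.

It follows that $f$ is imaginary near $0$. The real-analytic functions $|\hat h_1|^2$ and $|\hat h_2|^2$ thus agree near $0$, and hence on $\R^2$.

\emph{2) Summing the terms.} Fix $\xi\in\R^2$. The function $q(\lambda)=\hat h_1(\lambda\xi)/\hat h_2(\lambda\xi)$ is meromorphic in a strip around the real axis. It has modulus one on that axis outside a discrete set, so it has no real zeros or poles. Hence $\log q(\lambda)=\sum_jP_j(\xi)\lambda^j$ continues analytically along $[0,1]$. Put $m(\xi)=q(1)$. Then $\hat h_1(\xi)=m(\xi)\hat h_2(\xi)$, and Lindel\"of's theorem gives
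\begin{equation*}
 m(\xi)=\lim_{\alpha\downarrow0}\lim_{J\to\infty}\prod_{j=1}^J\exp\big(j^{-\alpha j}P_j(\xi)\big).
\end{equation*}
Each finite product is a phase symmetry by step 1.

Phase symmetries are closed under pointwise limits of sequences. Indeed, if $m_n\to m_\infty$ and $z\in\cZ$, dominated convergence gives $m_n(D)z\to m_\infty(D)z$ and $\overline{m_n}(D)z\to\overline{m_\infty}(D)z$ in $L^2$. As $\cZ$ is closed, both $m_\infty(D)$ and its inverse map $\cZ$ into itself. So $m$ is a phase symmetry, which proves (ii).

\emph{3) Nonnegative images.} In this case, Lemma~\ref{lem:phase} also gives $P_j=0$ for $j\ge2$ in step 1. Thus $f(\xi)=-2\pi iv\cdot\xi$ near $0$ for some $v\in\R^2$. By analyticity, $\hat h_1(\xi)=e^{-2\pi iv\cdot\xi}\hat h_2(\xi)$ everywhere, that is, $h_1=\tau_vh_2$. \qed

\subsection{Proof of Corollary~\ref{cor:noise}}

Since $A_hz\in\ell^2$, the law of $y_k$ tends to $\mathcal N(0,\sigma^2I)$ as $|k|\to\infty$. This determines $\sigma$. Gaussian characteristic functions do not vanish, so dividing by them determines all finite-dimensional marginals of $A_hz$. These determine its law on the separable space $\ell^2$. Because $A_h$ is continuous, the support of that law is $\overline{A_h\cZ}$.

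By Theorem~\ref{thm:main}, two models with the same law of $y$ therefore have the same set $\cZ$ and satisfy $h_1=\tau_vh_2$. Comparing first moments gives $v=0$. \qed

\subsection{Verification of the examples}

\emph{Example~\ref{ex:objects}.} The set is scale-invariant. It is tight because $\norm{\nabla z}\le n\max_{\psi\in\mathcal K}\norm{\nabla\psi}$. To see that it is closed, take a sequence in $\cZ$ converging to $z$ in $L^2$. Pass to a subsequence along which, for each $i$, the object $\psi_i$ converges in $\mathcal K$, the size $r_i$ converges in $[0,\infty]$, and the position $v_i$ converges or tends to infinity. There are three cases for the $i$th term.
\begin{itemize}
\item If $r_i\to0$, it tends to $0$ in $L^2$.
\item If $r_i$ has a finite positive limit, it converges locally uniformly, either to a term of the same form or to $0$.
\item If $r_i\to\infty$, it is bounded and its gradient tends to $0$ uniformly. Along a further subsequence it converges locally uniformly to a constant.
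\end{itemize}
So $z$ is an element of $\cZ$ plus a constant. The constant is zero because $z\in L^2$.

\emph{Example~\ref{ex:closure}.} Both sets lie in $\cS$ and are scale-invariant. Multiplication of spectra by $\exp(e^{-|\xi|^2}-1)$ maps $\cZ_1$ onto $\cZ_2$, so the measurements agree. Suppose that $\varphi*z_1=\varphi*z_2$ with $z_\ell\in\cZ_\ell$. The real-analytic functions $\log\hat z_\ell$ then agree on an open set, hence everywhere. Letting $|\xi|\to\infty$ gives first $r_1=r_2$ and then $1=2$, which is absurd.

\emph{Example~\ref{ex:phase}.} The set is scale-invariant, $\norm{\nabla z}$ is constant on its nonzero elements, and $e^{-i|\xi|^2}$ is a phase symmetry. It remains to check closedness. The norm $\norm z$ is a constant multiple of $r$, so $r$ has a positive limit along any sequence with a nonzero limit in $L^2$. If $\theta$ were unbounded, a subsequence would tend weakly to $0$, by the Riemann--Lebesgue lemma in the variable $|\xi|^2$. So $\theta$ is bounded, and the limit belongs to the set.

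\emph{Example~\ref{ex:ellipsoid}.} The closure $\overline\cZ$ consists of all $z\in L^2$ with $\int|\xi|^2|\hat z|^2\le1$. For a localized filter with $\hat h>0$, put
\begin{equation*}
 W_h(\xi)=\sum_{k\in\Z^2}\frac{\hat h(\xi+k)^2}{|\xi+k|^2}.
\end{equation*}
We claim that
\begin{equation*}
 A_h\overline\cZ=\Big\{y\in\ell^2:\int_Q|\hat y|^2/W_h\le1\Big\}.
\end{equation*}
The inclusion $\subseteq$ follows from~\eqref{eq:alias} and the Cauchy--Schwarz inequality. Conversely, given $y$ in the right side, set $\hat z=\hat h\hat y/(|\xi|^2W_h)$. Then $\int|\xi|^2|\hat z|^2=\int_Q|\hat y|^2/W_h$, and $|\hat z|\le|\hat y|/\hat h$ on $Q$. So $z\in\overline\cZ$, and $A_hz=y$ by~\eqref{eq:alias}. This proves the claim, and shows that $\overline{A_h\cZ}$ depends only on $W_h$.

Now let $e_1=(1,0)$ and
\begin{equation*}
 b(\xi)=|\xi|^2e^{2|\xi|^2}\big(e^{-3|\xi+e_1|^2}-e^{-3|\xi|^2}\big).
\end{equation*}
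Put $\hat h_1=e^{-|\xi|^2}$ and $\hat h_2=\hat h_1\sqrt{1+\alpha b}$. The entire extension of $b$ is bounded on the tube $|\operatorname{Im}\xi|\le1$. For small $\alpha>0$ the square root is therefore holomorphic and bounded there, and shifting the contour of integration shows that $h_2$ is localized. Finally,
\begin{equation*}
 \frac{\hat h_2(\xi)^2-\hat h_1(\xi)^2}{|\xi|^2}=\alpha\big(e^{-3|\xi+e_1|^2}-e^{-3|\xi|^2}\big).
\end{equation*}
The right side is not identically zero, but its periodization is. Hence $W_{h_1}=W_{h_2}$ while $|\hat h_1|\ne|\hat h_2|$. \qed

\end{document}
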